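# A short proof by averaging of a strong convergence theorem for equilibrium problems and hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Bnouhachem, Al-Homidan and Ansari for a monotone equilibrium problem and nonexpansive mappings in a real Hilbert space. The squared error is bounded, up to a null sequence, by an affine function of a weighted mean of the iterates. One telescoping inequality then locates the weak cluster points of these means. Asymptotic regularity, the demiclosedness principle and estimates comparing two resolvents are not needed. Of the four bounded variation conditions in the original theorem, we use only the one on the step sizes $\alpha_n$; the other assumptions are retained. An example shows that this last condition cannot simply be deleted.

**MSC:** 47H09; 47J20; 47J25; 49J40

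**Keywords:** equilibrium problems; hierarchical fixed point problems; variational inequalities; weighted means; strong convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A bifunction $F_1:C\times C\to\mathbb R$ defines the equilibrium problem [1], whose solution set is

$$EP(F_1)=\{x\in C: F_1(x,y)\ge 0,\ \forall y\in C\}.$$

For nonexpansive mappings $S,T:C\to C$, the hierarchical fixed point problem is the variational inequality for $I-S$ over the fixed point set $\operatorname{Fix}(T)$.

In 2007, Takahashi and Takahashi [2] approximated a point of $\operatorname{Fix}(T)\cap EP(F_1)$ by a viscosity method. In 2010, Yao, Cho and Liou [3] studied a two-step method involving both $S$ and $T$. In 2014, Bnouhachem, Al-Homidan and Ansari [4] introduced a scheme with both features, recalled below as Algorithm 3.1. Their main result [4, Theorem 3.1] states that, under suitable conditions on the parameters, the iterates converge strongly to the unique solution of

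$$z\in\Omega:=\operatorname{Fix}(T)\cap EP(F_1),\qquad \langle \rho Uz-\mu Fz,\,x-z\rangle\le 0,\quad\forall x\in\Omega. \tag{1.1}$$

Here $U$ is Lipschitzian, and $F$ is Lipschitzian and strongly monotone.

The proof in [4] follows the usual proof of Wittmann's theorem on the Halpern iteration; see [5] and [6, Theorem 30.1]. It compares consecutive steps to get $\|x_{n+1}-x_n\|\to0$, deduces that two residuals vanish, and applies the demiclosedness principle. The shortest alternative known to us is to reduce such schemes to a Halpern iteration, as Suzuki [7] and Aoyama and Kimura [8] do. The comparison of consecutive steps then moves into the convergence theorem that is invoked, such as that of [9]. Maingé's technique [10] avoids the comparison for strongly quasi-nonexpansive mappings, and [11] is a recent result on equilibrium problems for that class. The class excludes nonexpansive mappings such as $T=-I$.

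In this paper we remove the comparison for every nonexpansive $T$. The estimate that gives boundedness also gives

$$\|x_n-z\|^2\le \text{const}\cdot\langle \rho Uz-\mu Fz,\ \bar x_n-z\rangle+o(1),$$

where $\bar x_n$ is a weighted mean of $x_0,\dots,x_n$. It therefore suffices to show that the weak cluster points of the *means* lie in $\Omega$. For this we adapt the telescoping argument of nonlinear ergodic theory, which goes back to Baillon [12] and Brézis and Browder [13]. Shioji and Takahashi [14] applied averaging to the Halpern iteration in the form of Banach limits, but in combination with asymptotic regularity. Our argument proves [4, Theorem 3.1] in full and dispenses with three of its summability conditions.

## 2 Preliminaries

**Definition 2.1** A mapping $A:C\to H$ is *$k$-Lipschitzian* if $\|Ax-Ay\|\le k\|x-y\|$ on $C$, and *nonexpansive* if this holds with $k=1$. It is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ on $C$.

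Besides the Banach contraction principle, we use the following textbook facts [6].

- The projection onto a nonempty closed convex set $D$ is nonexpansive. A point $p\in D$ equals $P_Dx$ exactly when $\langle x-p,y-p\rangle\le0$ for all $y\in D$.
- Bounded sequences have weakly convergent subsequences.
- Closed convex sets are weakly closed. Hence lower semicontinuous convex functions on $C$ are weakly lower semicontinuous.

**Assumption 2.1** For all $x,y,w\in C$:

- (A₁) $F_1(x,x)=0$;
- (A₂) $F_1(x,y)+F_1(y,x)\le0$;
- (A₃) $\limsup_{t\downarrow0}F_1(tw+(1-t)x,y)\le F_1(x,y)$;
- (A₄) $F_1(x,\cdot)$ is convex and lower semicontinuous.

The first lemma joins two classical facts: the description of $\operatorname{Fix}(T)$ by half-spaces [6, Proposition 4.23] and Minty's lemma for bifunctions [1].

**Lemma 2.1** *Let $T:C\to C$ be nonexpansive, let Assumption 2.1 hold, and put $g_y(w)=\|w-Ty\|^2-\|w-y\|^2$. A point $w\in C$ lies in $\Omega$ if and only if*

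$$g_y(w)\le0\quad\text{and}\quad F_1(y,w)\le0,\qquad\forall y\in C. \tag{2.1}$$

*Since each $g_y$ is continuous and affine, $\Omega$ is closed and convex.*

*Proof* Necessity follows from nonexpansiveness and (A₂). Conversely, (2.1) gives $\|w-Tw\|^2=g_w(w)\le0$. For $y\in C$, $t\in(0,1]$ and $y_t=ty+(1-t)w$, it also gives

$$0=F_1(y_t,y_t)\le tF_1(y_t,y)+(1-t)F_1(y_t,w)\le tF_1(y_t,y).$$

Dividing by $t$ and using (A₃), we get $F_1(w,y)\ge0$. ∎

Given $\{\lambda_n\}\subset(0,1)$, define the *means* of a sequence $\{c_j\}$ of numbers or vectors by

$$M_0[c_j]=c_0,\qquad M_{n+1}[c_j]=(1-\lambda_n)M_n[c_j]+\lambda_nc_{n+1}. \tag{2.2}$$

Here $j$ is a dummy index. Thus $M_n[c_j]$ is a convex combination of $c_0,\dots,c_n$, with weights that depend only on $\{\lambda_n\}$.

**Lemma 2.2** *Suppose that $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. If real sequences satisfy*

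$$c_n\le b_n-b_{n+1}+\varepsilon_n,$$

*where $\{b_n\}$ is bounded and $\varepsilon_n\to0$, then $\limsup_n M_n[c_j]\le0$. In particular, the means of a real null sequence tend to $0$.*

*Proof* Let $B=\sup|b_n|$ and $t_n=M_n[c_j]+\lambda_nb_{n+1}$. By (2.2),

$$t_{n+1}\le(1-\lambda_n)t_n+\lambda_n(\lambda_nb_{n+1}+\varepsilon_{n+1})+(\lambda_{n+1}-\lambda_n)b_{n+2}. \tag{2.3}$$

We iterate this in the usual way (cf. [15]). Given $\delta>0$, choose $N$ such that $\lambda_nB+\varepsilon_{n+1}\le\delta$ for $n\ge N$ and $B\sum_{n\ge N}|\lambda_{n+1}-\lambda_n|\le\delta$. For $n\ge N$ we have $t_{n+1}-\delta\le(1-\lambda_n)(t_n-\delta)+B|\lambda_{n+1}-\lambda_n|$, and so

$$t_n-\delta\le|t_N-\delta|\prod_{i=N}^{n-1}(1-\lambda_i)+\delta.$$

The product tends to $0$, as does $\lambda_nb_{n+1}$. Hence $\limsup_n M_n[c_j]\le2\delta$, and $\delta$ is arbitrary. For the last assertion, take $b_n=0$ and apply the result to the null sequence and to its negative. ∎

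## 3 The iterative method and its strong convergence

In this section, $F_1$ satisfies Assumption 2.1, the mappings $S,T:C\to C$ are nonexpansive, and $\Omega\neq\emptyset$. The mapping $F:C\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, and $U:C\to H$ is $\tau$-Lipschitzian. The constants satisfy

$$0<\mu<\frac{2\eta}{k^2},\qquad 0\le\rho\tau<\nu:=1-\sqrt{1-\mu(2\eta-\mu k^2)}.$$

**Algorithm 3.1** ([4]) Starting from $x_0\in C$, determine $u_n,y_n,x_{n+1}\in C$ for $n\ge0$ by

$$\begin{cases}
F_1(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\[4pt]
y_n=\beta_nSx_n+(1-\beta_n)u_n,\\[2pt]
x_{n+1}=P_CV_n,\quad V_n=\alpha_n\rho Ux_n+\gamma_nx_n+\big((1-\gamma_n)I-\alpha_n\mu F\big)Ty_n.
\end{cases} \tag{3.1}$$

We take $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\in[0,1)$ and $r_n>0$, subject to:

- (a) $\gamma_n\to0$ and $\alpha_n+\gamma_n<1$;
- (b) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
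- (c) $\beta_n/\alpha_n\to0$;
- (d) $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- (e) $\liminf r_n>0$.

**Remark 3.1** All of these hypotheses are implied by those of [4]. That paper also requires $\sum|\beta_{n+1}-\beta_n|$, $\sum|\gamma_{n+1}-\gamma_n|$ and $\sum|r_{n+1}-r_n|$ to be finite.

Under Assumption 2.1, the first line of (3.1) has a solution $u_n\in C$ for every $x_n\in H$ and $r_n>0$ [1]. This fact ensures that the algorithm can be run. The convergence proof uses only the relations (3.1).

Put $G=I-\mu F$ and $\sigma=\nu-\rho\tau\in(0,1]$. Expanding the square gives the familiar estimate [16]

$$\|Gx-Gy\|^2\le(1-2\mu\eta+\mu^2k^2)\|x-y\|^2=(1-\nu)^2\|x-y\|^2.$$

By Lemma 2.1 the projection $P_\Omega$ exists, and $P_\Omega(\rho U+G)$ is a contraction of $C$ with constant $1-\sigma$. Its fixed points are exactly the solutions of (1.1). Hence (1.1) has a unique solution $z$. We write

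$$v=\rho Uz-\mu Fz,\qquad \lambda_n=\sigma\alpha_n,\qquad \bar x_n=M_n[x_j].$$

By (b) and (d), these $\lambda_n$ satisfy the hypotheses of Lemma 2.2.

The next lemma condenses the one-step estimates of [4] and reads them as a statement about means.

**Lemma 3.1** *The sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ are bounded, and*

$$\|x_n-z\|^2\le\frac2\sigma\langle v,\bar x_n-z\rangle+o(1). \tag{3.2}$$

*Proof* Let $d_n=\|x_n-z\|$ and $s=\|Sz-z\|$. The first line of (3.1) and (A₂) give

$$r_nF_1(y,u_n)\le\langle y-u_n,u_n-x_n\rangle,\qquad\forall y\in C. \tag{3.3}$$

For $y=z$ the left side is nonnegative, so

$$\|u_n-z\|^2+\|x_n-u_n\|^2\le d_n^2. \tag{3.4}$$

In particular, $\|y_n-z\|\le d_n+\beta_ns$. Now write

$$V_n=\alpha_n\rho Ux_n+\gamma_nx_n+\alpha_nGTy_n+(1-\alpha_n-\gamma_n)Ty_n.$$

Replacing $x_n$ and $y_n$ by $z$ turns the right side into $z+\alpha_nv$. Subtracting term by term, we obtain

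$$\begin{aligned}
\|V_n-z-\alpha_nv\|&\le(\alpha_n\rho\tau+\gamma_n)d_n+(1-\gamma_n-\alpha_n\nu)\|y_n-z\|\\
&\le(1-\lambda_n)d_n+\beta_ns.
\end{aligned} \tag{3.5}$$

Hence $d_{n+1}\le\|V_n-z\|\le(1-\lambda_n)d_n+\lambda_nR$, where $R=\sigma^{-1}\big(\|v\|+s\sup_n\beta_n/\alpha_n\big)$. Thus $d_n\le\max\{d_0,R\}$, and the three sequences are bounded.

By the characterization of $P_C$ and (3.5),

$$d_{n+1}^2\le\langle V_n-z,x_{n+1}-z\rangle\le(1-\lambda_n)d_nd_{n+1}+\alpha_n\langle v,x_{n+1}-z\rangle+\beta_nsd_{n+1}.$$

Since $2(1-\lambda_n)d_nd_{n+1}\le(1-\lambda_n)d_n^2+d_{n+1}^2$, this yields

$$d_{n+1}^2\le(1-\lambda_n)d_n^2+\lambda_nc_{n+1},\qquad c_{n+1}:=\frac2\sigma\Big(\langle v,x_{n+1}-z\rangle+\frac{\beta_n}{\alpha_n}sd_{n+1}\Big).$$

Set $c_0=d_0^2$. Comparison with (2.2) gives $d_n^2\le M_n[c_j]$ by induction. By (c), $c_n-\frac2\sigma\langle v,x_n-z\rangle$ is a null sequence, so its means tend to $0$. This proves (3.2). ∎

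**Lemma 3.2** *Every weak cluster point of $\{\bar x_n\}$ belongs to $\Omega$.*

*Proof* Lipschitzian mappings are bounded on bounded sets, and $\alpha_n,\beta_n,\gamma_n\to0$. Therefore $V_n-Ty_n\to0$ and $y_n-u_n\to0$. Fix $y\in C$. Since $Ty\in C$,

$$\|x_{n+1}-Ty\|\le\|V_n-Ty\|\le\|u_n-y\|+o(1).$$

Squaring and using boundedness, we get the telescoping inequality

$$h_n(y):=\|x_n-Ty\|^2-\|u_n-y\|^2\le\|x_n-Ty\|^2-\|x_{n+1}-Ty\|^2+o(1).$$

By Lemma 2.2,

$$\limsup_{n\to\infty}M_n[h_j(y)]\le0,\qquad\forall y\in C. \tag{3.6}$$

Let $e_n=\|x_n-u_n\|$. Inequality (3.4) says that $e_n^2\le h_n(z)$. By convexity, $(M_n[e_j])^2\le M_n[h_j(z)]$, and so $M_n[e_j]\to0$.

Boundedness, (3.3) and $\inf r_n>0$ provide a constant $K$, depending on $y$, such that

$$g_y(u_n)\le h_n(y)+Ke_n,\qquad F_1(y,u_n)\le Ke_n.$$

Take means and put $\bar u_n=M_n[u_j]\in C$. Since $g_y$ and $F_1(y,\cdot)$ are convex, (3.6) gives

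$$\limsup_{n\to\infty}g_y(\bar u_n)\le0,\qquad\limsup_{n\to\infty}F_1(y,\bar u_n)\le0.$$

Finally, $\|\bar x_n-\bar u_n\|\le M_n[e_j]\to0$. A weak cluster point $w$ of $\{\bar x_n\}$ is therefore also one of $\{\bar u_n\}$. It lies in $C$ and satisfies (2.1) by weak lower semicontinuity. Hence $w\in\Omega$. ∎

**Theorem 3.1** *Under the standing assumptions of this section and conditions* (a)–(e), *the iterates $x_n$ of Algorithm 3.1 converge in norm to the unique solution $z$ of* (1.1).

*Proof* The sequence $\{\bar x_n\}$ is bounded. Choose a subsequence along which $\langle v,\bar x_n-z\rangle$ tends to its upper limit and $\bar x_n$ converges weakly, say to $w$. Lemma 3.2 gives $w\in\Omega$. By (3.2) and (1.1),

$$\limsup_{n\to\infty}\|x_n-z\|^2\le\frac2\sigma\langle v,w-z\rangle\le0.\qquad∎$$

**Remark 3.2** Condition (d) serves only to control the last term of (2.3). It may be replaced by Xu's condition $\alpha_{n+1}/\alpha_n\to1$ [15], because that term is then $o(\lambda_n)$ and can be absorbed into the preceding one. Note also that, as in [4], the limit is determined by (1.1) and does not depend on $S$.

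As a special case, we obtain the convergence of the scheme of [2], for self-mappings of $C$, without any condition on the variation of $\{r_n\}$.

**Corollary 3.1** *Let Assumption 2.1 hold, let $T:C\to C$ be nonexpansive with $\Omega\ne\emptyset$, and let $f:C\to C$ be $\tau$-Lipschitzian with $\tau<1$. Let $\alpha_n\in(0,1)$ and $r_n>0$ satisfy* (b), (d) *and* (e). *For $x_0\in C$, define $u_n$ by the first line of* (3.1) *and put*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tu_n.$$

*Then $\{x_n\}$ converges strongly to the unique point $z$ with $z=P_\Omega f(z)$.*

*Proof* Apply Theorem 3.1 with $U=f$, $F=I$, $k=\eta=\mu=\rho=1$ and $\beta_n=\gamma_n=0$. Here $\nu=1$. ∎

## 4 Examples

The first example gives parameters that are covered by Theorem 3.1 but not by [4]. The second shows that (d) cannot simply be deleted. For the Halpern iteration, the insufficiency of (b) alone was shown by Suzuki [17].

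**Example 4.1** Let

$$\alpha_n=\frac1{4\sqrt{n+1}},\qquad r_n=\frac{2+(-1)^n}4,\qquad\beta_n=\gamma_n=\frac{r_n}{2(n+1)}.$$

Conditions (a)–(e) hold. However, $|r_{n+1}-r_n|=\frac12$ for all $n$, and $\beta_n-\beta_{n+1}\ge\frac1{4(n+1)}$ for even $n$. All three series in Remark 3.1 therefore diverge.

**Example 4.2** Take $H=C=\mathbb R$, $F_1=0$, $T=-I$, $S=F=I$ and $U\equiv1$, with $k=\eta=\mu=\rho=1$ and $\tau=\frac12$. Then $\Omega=\{0\}$. Let

$$\alpha_n=\begin{cases}1/(n+4),&n\text{ even},\\ 2^{-n-3},&n\text{ odd},\end{cases}\qquad\gamma_n=\frac{\alpha_n}2,\qquad\beta_n=\alpha_n^2,\qquad r_n=\frac12.$$

Every hypothesis except (d) holds. We have $u_n=y_n=x_n$ and $x_{n+1}=\alpha_n-(1-2\alpha_n)x_n$. Start from $x_0=-\frac12$ and put $q_n=\frac12+(-1)^nx_n$. Then $q_0=0$ and

$$q_{n+1}=(1-2\alpha_n)q_n+\big(1-(-1)^n\big)\alpha_n.$$

Hence $0\le q_n\le2\sum_{j\text{ odd}}\alpha_j=\frac16$. Thus $|x_n|\ge\frac13$ for all $n$, and $\{x_n\}$ does not converge to $0$.

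## 5 Conclusions

Under the assumptions of Section 3, the convergence of Algorithm 3.1 rests on two facts. The error is controlled by a weighted mean of the iterates (Lemma 3.1), and these means cluster weakly only in $\Omega$ (Lemma 3.2). The proof never estimates $x_{n+1}-x_n$, $y_{n+1}-y_n$ or $u_{n+1}-u_n$. This accounts both for its brevity and for the absence of conditions on the variation of $\{\beta_n\}$, $\{\gamma_n\}$ and $\{r_n\}$.
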